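\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{hypothesis}{Hypothesis}

\begin{document}

\title[A short proof of the relaxation theorem]{A short proof of the relaxation theorem for non-linear Hilfer fractional impulsive control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An impulsive evolution system with Hilfer derivative in a Banach space is studied together with its relaxation by measure-valued controls. A short, self-contained proof is given of the theorem of Raghavan and Sukavanam: the original trajectories are dense among the relaxed ones, an optimal relaxed control exists, and the two problems have the same value. Neither compactness of the semigroup nor smallness of the impulses is needed. In the original hypotheses one exponent has to be corrected and one norm has to be specified; examples show that the theorem is false otherwise.
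\end{abstract}

\maketitle

\section{Introduction}

An optimal control problem may have no solution when its set of velocities is not convex, because a minimizing sequence of controls can oscillate faster and faster. The remedy of Warga \cite{Warga-paper,Warga-book} is to admit probability measures as control values. A relaxation theorem justifies this step by showing that the enlarged problem has a solution and that its trajectories and its value are approached by those of the original problem. For evolution equations such theorems were obtained by Ahmed \cite{Ahmed} and Papageorgiou \cite{Papageorgiou}. Frankowska \cite{Frankowska} proved density of trajectories for semilinear inclusions with a general $C_0$-semigroup, and the book of Fattorini \cite{Fattorini} gives a broad account.

Relaxation of systems of fractional order was studied by Liu and Fu \cite{Liu-Fu} and by Debbouche and Nieto \cite{Debbouche-Nieto}. Systems with impulses were treated by Pongchalee \textit{et al.} \cite{Pongchalee} for the first derivative and by Wang \textit{et al.} \cite{Wang} for the Caputo derivative.

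The Hilfer derivative interpolates between those of Riemann--Liouville and Caputo, and the corresponding mild solutions were developed by Gu and Trujillo \cite{Gu-Trujillo}. The relaxation theorem for impulsive Hilfer systems is due to Raghavan and Sukavanam \cite[Theorems 5.2 and 5.3]{RS}, whose proof is the only one known to the present author. It applies a singular Gronwall inequality first to bound the trajectories and then to compare them. To show that the remaining error vanishes, it extracts a weakly convergent subsequence in a vector-valued $L^p$ space, invokes the compactness of a fractional convolution operator, and identifies the limit by duality. The compactness and density properties of the controls are quoted, and the semicontinuity of the cost is referred to \cite{Pongchalee}.

Two observations replace this chain. First, integration of a vector-valued function against a relaxed control is already continuous in \emph{norm}, because a dense set of integrands reduces the question to scalars. Hence no weak limit in the state space has to be taken and then upgraded, and the semigroup need not be compact. Second, an exponential weight whose clock jumps at each impulse makes the whole equation a contraction, uniformly in the control and whatever the Lipschitz constants of the impulses. This one estimate replaces both Gronwall arguments and the separate treatment of the intervals. The required facts about controls and costs are also proved here, from textbook measure theory and Hilbert space theory.

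The devices used have classical origins. Compactness of the relaxed controls, the chattering construction, approximation of integrands by products, and the view of a kernel as a continuous curve of integrands belong to Warga's theory \cite{Warga-book}. Exponential weights are due to Bielecki \cite{Bielecki}, and estimating a fixed point by a residual is the usual uniform contraction principle. The proof of semicontinuity by averaging and Fatou's lemma, including the use of upper integrals, follows Balder \cite{Balder}, with Mazur's lemma in place of the theorem of Koml\'os. The contribution of this paper is to combine them into a proof from which the steps listed above disappear.

Section 2 formulates the two problems and Section 3 fixes the notation. Section 4 contains the contraction estimate. Section 5 proves, in three subsections, the continuity of the trajectories in the control, the approximation theorem and the relaxation theorem. Section 6 gives the examples behind Remarks \ref{rem:p} and \ref{rem:weight}, where the hypotheses are compared with those of \cite{RS}.

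\section{Problem formulation}

Let $0<\mu<1$, $0\le\nu\le1$ and $\lambda=\mu+\nu-\mu\nu$, so that $\mu\le\lambda\le1$. Let $J=[0,T]$ and $0=t_0<t_1<\dots<t_{n+1}=T$. The operator $A$ generates a $C_0$-semigroup $Q$ on a Banach space $E$, with $\|Q(t)\|\le M$ for $t\ge0$, and $\Lambda$ is a compact metric space. For a given $x_0\in E$, the original system $(P_o)$ is
\begin{equation}\label{eq:original}
\begin{cases}
D_{0+}^{\mu,\nu}x(t)=Ax(t)+g(t,x(t),u(t)), & t\in J,\ t\ne t_k,\\
I_{0+}^{1-\lambda}x(0)=x_0,\\
\Delta I_{t_k}^{1-\lambda}x(t_k)=\phi_k(x(t_k^-)), & k=1,\dots,n,
\end{cases}
\end{equation}
where $u$ belongs to the set $U_o$ of measurable maps $J\to\Lambda$. Here $\phi_k(x)$ abbreviates the expression $\phi_k(t_k^-,x)$ of \cite{RS}.

Let $\mathcal M(\Lambda)$ be the set of Borel probability measures on $\Lambda$, and write $\sigma(f)=\int_\Lambda f\,d\sigma$. The set $U_r$ of relaxed controls consists of the maps $v:t\mapsto v_t\in\mathcal M(\Lambda)$ for which $t\mapsto v_t(f)$ is measurable on $J$ for every $f\in C(\Lambda)$. Controls that agree almost everywhere are identified. The relaxed system $(P_r)$ has the same initial and impulse conditions, and the state equation
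\begin{equation}\label{eq:relaxed}
D_{0+}^{\mu,\nu}x(t)=Ax(t)+\int_\Lambda g(t,x(t),\eta)\,v_t(d\eta).
\end{equation}
Identifying $u$ with $t\mapsto\delta_{u(t)}$ gives $U_o\subseteq U_r$ and makes \eqref{eq:original} a special case of \eqref{eq:relaxed}. Solutions are understood in the mild sense of \cite{RS}, recalled in Definition \ref{def:mild}. With $x_v$ denoting the solution for the control $v$, the cost and the two optimal values are
\begin{equation}\label{eq:cost}
\mathcal J(v)=\int_0^T\!\!\int_\Lambda\mathcal L(t,x_v(t),\eta)\,v_t(d\eta)\,dt,
\qquad m_o=\inf_{U_o}\mathcal J,\qquad m_r=\inf_{U_r}\mathcal J.
\end{equation}

\section{Notation and basic definitions}

For $k=0,\dots,n$ put $J_k=(t_k,t_{k+1}]$, and let $w(t)=(t-t_k)^{1-\lambda}$ on $J_k$. Thus $0<w\le T^{1-\lambda}$. The Banach space $PC_{1-\lambda}$ consists of the functions $x:(0,T]\to E$ that are continuous on each $J_k$ and satisfy
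\[
\|x\|_{PC}=\sup_{0<t\le T}w(t)\|x(t)\|<\infty .
\]
In particular $x(t_k^-)=x(t_k)$.

The fractional integral is $I^\gamma f(t)=\Gamma(\gamma)^{-1}\int_0^t(t-s)^{\gamma-1}f(s)\,ds$, with $I^0f=f$, and the Hilfer derivative is $D^{\mu,\nu}_{0+}=I^{\lambda-\mu}\frac{d}{dt}I^{1-\lambda}$. Let $\xi_\mu$ be the M-Wright function, which is a probability density on $(0,\infty)$ with mean $1/\Gamma(1+\mu)$; see \cite{Mainardi}. The solution operators are
\[
P(t)=\int_0^\infty\mu\theta\,\xi_\mu(\theta)Q(t^\mu\theta)\,d\theta,\qquad
K(t)=t^{\mu-1}P(t),\qquad S=I^{\lambda-\mu}K,
\]
with the convention $K(t)=0$ for $t\le0$. By dominated convergence, $P$ is bounded and strongly continuous. If $\lambda=\mu$ then $S=K$, and otherwise
\[
S(t)=\frac{t^{\lambda-1}}{\Gamma(\lambda-\mu)}\int_0^1(1-s)^{\lambda-\mu-1}s^{\mu-1}P(ts)\,ds .
\]
Hence $K$ and $S$ are strongly continuous on $(0,T]$, and for some constant $M_1$,
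\begin{equation}\label{eq:kernels}
\|K(t)\|\le M_1t^{\mu-1},\qquad \|S(t)\|\le M_1t^{\lambda-1}\qquad(0<t\le T).
\end{equation}

For each $N\ge1$ choose a finite continuous partition of unity $(\psi_i)$ on $\Lambda$ and points $\eta_i$ such that $\psi_i$ vanishes outside the ball of radius $1/N$ about $\eta_i$. If $f$ is continuous on $\Lambda$, with values in $\mathbb R$ or $E$, uniform continuity gives
\begin{equation}\label{eq:partition}
\Pi_Nf:=\sum_i\psi_i\,f(\eta_i)\longrightarrow f\quad\text{uniformly as }N\to\infty .
\end{equation}

\begin{definition}
An \emph{integrand} is a map $F:J\times\Lambda\to E$, strongly measurable in the first variable and continuous in the second, such that $|F|(s):=\max_\eta\|F(s,\eta)\|$ is integrable. Write $\|F\|_p$ for the $L^p$ norm of $|F|$, and put
\[
\langle F,v\rangle=\int_0^T\!\!\int_\Lambda F(s,\eta)\,v_s(d\eta)\,ds\qquad(v\in U_r).
\]
\end{definition}

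The function $|F|$ is measurable because $\Lambda$ is separable. The inner integral is strongly measurable in $s$, since by \eqref{eq:partition} it is the limit of the sums $\sum_iv_s(\psi_i)F(s,\eta_i)$. Clearly
\begin{equation}\label{eq:pairing}
\|\langle F,v\rangle\|\le\|F\|_1\qquad\text{for every }v\in U_r .
\end{equation}

\section{Original fractional impulsive control systems}

The following assumptions are in force throughout Sections 4 and 5.

\begin{hypothesis}\label{hyp:data}\leavevmode
\begin{itemize}
\item[$H(g)$:] The map $g:J\times E\times\Lambda\to E$ is strongly measurable in $t$ and continuous in $(x,\eta)$. There are $\beta,L\ge0$ and $0\le\alpha\in L^p(J)$, with $p>1/\mu$, such that for almost every $t$ and all $x,y,\eta$,
\begin{gather*}
\|g(t,x,\eta)\|\le\alpha(t)+\beta w(t)\|x\|,\\
\|g(t,x,\eta)-g(t,y,\eta)\|\le Lw(t)\|x-y\|.
\end{gather*}
\item[$H(h)$:] Each $\phi_k:E\to E$ is Lipschitz, with constant $h_k$.
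\end{itemize}
\end{hypothesis}

\begin{remark}\label{rem:p}
In \cite{RS} it is also assumed that the $h_k$ are small and that $Q$ is compact. The latter forces $E$ to be separable, so measurability there is strong measurability. The condition on $p$ is printed in \cite{RS} as $p>1/\lambda$. However, the estimates there contain the H\"older constant $\big(\frac{p-1}{p\mu-1}\big)^{1-1/p}$ and thus use $p>1/\mu$. Example \ref{ex:p} shows that this correction is unavoidable.
\end{remark}

For an integrand $F$ and $t\in J$, put $F^t(s,\eta)=K(t-s)F(s,\eta)$. The next lemma deals with the singularity of $K$.

\begin{lemma}\label{lem:curve}
If $\|F\|_p<\infty$ for some $p>1/\mu$, then each $F^t$ is an integrand, and $t\mapsto F^t$ is continuous on $J$ with respect to $\|\cdot\|_1$.
\end{lemma}

\begin{proof}
One may take $p<\infty$. The conjugate exponent $q$ satisfies $(1-\mu)q<1$, and for measurable $B\subseteq J$ H\"older's inequality gives
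\[
\int_B|F^t|\,ds\le M_1\Big(\int_0^Ts^{(\mu-1)q}\,ds\Big)^{1/q}\Big(\int_B|F|^p\,ds\Big)^{1/p}.
\]
So the functions $|F^t|$, $t\in J$, are uniformly integrable. If $s\ne t$ and $\tau\to t$, the operators $K(\tau-s)$ stay bounded and converge strongly to $K(t-s)$. They therefore converge uniformly on the compact set $F(s,\Lambda)$, that is, $|F^\tau-F^t|(s)\to0$. Vitali's convergence theorem gives $\|F^\tau-F^t\|_1\to0$.
\end{proof}

For $x\in PC_{1-\lambda}$ put $g_x(s,\eta)=g(s,x(s),\eta)$. This is strongly measurable in $s$, because $x$ is a pointwise limit of step functions. Also $|g_x|\le\alpha+\beta\|x\|_{PC}$, so Lemma \ref{lem:curve} applies to $g_x$.

\begin{definition}\label{def:mild}
A \emph{mild solution}, or \emph{trajectory}, for the control $v$ is a fixed point in $PC_{1-\lambda}$ of the operator
\[
(\mathcal G_vx)(t)=S(t)x_0+\sum_{0<t_i<t}S(t-t_i)\phi_i(x(t_i))+\langle g_x^t,v\rangle,\qquad 0<t\le T.
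\]
\end{definition}

For $u\in U_o$ the last term is $\int_0^t(t-s)^{\mu-1}P(t-s)g(s,x(s),u(s))\,ds$. Relaxed controls need no extra work, so they are included in the existence theorem.

\begin{theorem}\label{thm:existence}
Every $v\in U_r$, and in particular every $u\in U_o$, has exactly one trajectory. There is a constant $C$ such that
\begin{equation}\label{eq:residual}
\|x_v-y\|_{PC}\le C\,\|\mathcal G_vy-y\|_{PC}\qquad\text{for all }v\in U_r,\ y\in PC_{1-\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:kernels}, $w(t)\|S(t-t_i)\|\le M_1$ whenever $0\le t_i<t$. By Lemma \ref{lem:curve} and \eqref{eq:pairing}, $t\mapsto\langle g_x^t,v\rangle$ is continuous on $J$. Thus $\mathcal G_v$ maps $PC_{1-\lambda}$ into itself.

Define a clock by $\chi(t)=t+k$ for $t\in J_k$, and for $r>0$ consider the equivalent norm
\[
\|x\|_{(r)}=\sup_{0<t\le T}e^{-r\chi(t)}w(t)\|x(t)\| .
\]
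One has $\chi(t)-\chi(t_i)\ge1$ for $0<t_i<t$, and $\chi(t)-\chi(s)\ge t-s$ for $0<s<t$. The Lipschitz conditions therefore give
\begin{align*}
&e^{-r\chi(t)}w(t)\|(\mathcal G_vx-\mathcal G_vy)(t)\|\\
&\qquad\le M_1\Big(e^{-r}\sum_{i=1}^n\frac{h_i}{w(t_i)}
+LT^{1-\lambda}\int_0^t(t-s)^{\mu-1}e^{-r(t-s)}\,ds\Big)\|x-y\|_{(r)} .
\end{align*}
The integral is at most $\Gamma(\mu)r^{-\mu}$. Hence, for a large $r$ independent of $v$, the map $\mathcal G_v$ is a contraction with constant $\frac12$, and it has a unique fixed point $x_v$. Finally,
\[
\|x_v-y\|_{(r)}\le\tfrac12\|x_v-y\|_{(r)}+\|\mathcal G_vy-y\|_{(r)},
\]
which yields \eqref{eq:residual} with $C=2e^{r(T+n)}$.
\end{proof}

\section{Relaxed fractional impulsive control systems}

It is convenient to place the relaxed controls in a Hilbert space. Let $(f_i)_{i\ge1}$ be dense in the unit ball of $C(\Lambda)$. The map $\sigma\mapsto(2^{-i}\sigma(f_i))_{i\ge1}$ from the weak$^*$ compact set $\mathcal M(\Lambda)$ into $\ell^2$ is affine, injective and continuous. It thus identifies $\mathcal M(\Lambda)$ homeomorphically with a compact convex subset of $\ell^2$. Then $U_r$ is the set of $\mathcal M(\Lambda)$-valued elements of the separable Hilbert space $\mathcal H=L^2(J,\ell^2)$. This set is bounded and convex. It is also closed, since a norm convergent sequence has an almost everywhere convergent subsequence. Consequently \emph{$U_r$ is compact and metrizable in the weak topology of $\mathcal H$}, which is the topology used from now on.

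The products of the functions $1_{[0,t]}$ with the unit coordinate vectors of $\ell^2$ span a dense subspace of $\mathcal H$. So $v^j\to v$ in $U_r$ if and only if
\begin{equation}\label{eq:convergence}
\int_0^tv^j_s(f)\,ds\longrightarrow\int_0^tv_s(f)\,ds\qquad\text{for all }t\in J,\ f\in C(\Lambda).
\end{equation}

\subsection{Continuity and bound for the relaxed system}

The following lemma takes the place of the compactness of the semigroup.

\begin{lemma}\label{lem:norm}
If $v^j\to v$ in $U_r$ and $F_j,F$ are integrands with $\|F_j-F\|_1\to0$, then $\langle F_j,v^j\rangle\to\langle F,v\rangle$ in the norm of $E$.
\end{lemma}

\begin{proof}
By \eqref{eq:pairing} it suffices to treat $F_j=F$, with $F$ taken from a set whose span is dense for $\|\cdot\|_1$. For $F(s,\eta)=1_{[0,t]}(s)f(\eta)z$, with $f\in C(\Lambda)$ and $z\in E$, the assertion is \eqref{eq:convergence} multiplied by $z$. These products have dense span. Indeed, by \eqref{eq:partition} and dominated convergence, any integrand $F$ is the $\|\cdot\|_1$-limit of the sums $\sum_i\psi_i(\eta)F(s,\eta_i)$, and each $F(\cdot,\eta_i)$ is a limit of step functions in $L^1(J,E)$.
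\end{proof}

\begin{theorem}\label{thm:continuity}
The map $v\mapsto x_v$ is continuous from $U_r$ to $PC_{1-\lambda}$. In particular, the relaxed trajectories form a compact, hence bounded, subset of $PC_{1-\lambda}$.
\end{theorem}

\begin{proof}
Let $v^j\to v$ and $x=x_v$. By Lemmas \ref{lem:curve} and \ref{lem:norm}, the map $(t,v')\mapsto\langle g_x^t,v'\rangle$ is continuous, hence uniformly continuous, on the compact space $J\times U_r$. The initial and impulse terms cancel in $\mathcal G_{v^j}x-x=\mathcal G_{v^j}x-\mathcal G_vx$. So \eqref{eq:residual} gives
\[
\|x_{v^j}-x\|_{PC}\le CT^{1-\lambda}\sup_{t\in J}\big\|\langle g_x^t,v^j\rangle-\langle g_x^t,v\rangle\big\|\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Approximation of trajectories}

The first main result corresponds to \cite[Theorem 5.2]{RS}.

\begin{theorem}\label{thm:approximation}
Under $H(g)$ and $H(h)$, for every $v\in U_r$ and every $\epsilon>0$ there is a piecewise constant $u\in U_o$ such that $\|x_u-x_v\|_{PC}<\epsilon$.
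\end{theorem}

This follows at once from Theorem \ref{thm:continuity} and the next lemma.

\begin{lemma}\label{lem:dense}
The piecewise constant controls in $U_o$ are dense in $U_r$.
\end{lemma}

\begin{proof}
Given $v$ and $N$, take $\psi_i$ and $\eta_i$ as in \eqref{eq:partition}. Cut $J$ into $N$ equal intervals. Cut each such interval $Z$ into consecutive pieces of lengths $\int_Zv_s(\psi_i)\,ds$, and let $u^N=\eta_i$ on the $i$th piece. For $f\in C(\Lambda)$ this gives $\int_Zf(u^N(s))\,ds=\int_Zv_s(\Pi_Nf)\,ds$. Since $[0,t]$ consists of whole intervals $Z$ and a remainder of length at most $T/N$,
\[
\Big|\int_0^t\big(f(u^N(s))-v_s(f)\big)\,ds\Big|\le T\|\Pi_Nf-f\|_\infty+\frac{2T}{N}\|f\|_\infty\longrightarrow0 .
\]
By \eqref{eq:convergence}, $u^N\to v$.
\end{proof}

\subsection{Optimal relaxed control and the relaxation theorem}

Two sets of assumptions on the cost are considered.

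\begin{hypothesis}\label{hyp:cost}\leavevmode
\begin{itemize}
\item[$H(l)$:] The function $\mathcal L:J\times E\times\Lambda\to\mathbb R\cup\{+\infty\}$ is measurable in $t$ and lower semicontinuous in $(x,\eta)$. For each $R>0$ there is $a_R\in L^1(J)$ such that, for almost every $t$,
\[
|\mathcal L(t,x,\eta)|\le a_R(t)\qquad\text{whenever }w(t)\|x\|\le R,\ \eta\in\Lambda .
\]
\item[$H(L)$:] $H(l)$ holds, and $\mathcal L$ is real-valued and continuous in $(x,\eta)$.
\end{itemize}
\end{hypothesis}

\begin{remark}\label{rem:weight}
In \cite{RS} the bound is required for ``$\|x\|\le r$'', without naming the norm. It is read here with the weight of $PC_{1-\lambda}$. For $\lambda=1$ this makes no difference. For $\lambda<1$ trajectories can be unbounded in $E$, and Example \ref{ex:weight} shows that both parts of the next theorem fail under the unweighted reading.
\end{remark}

Let $\ell_v(t)$ be the inner integral in \eqref{eq:cost}. By the bound in Theorem \ref{thm:continuity}, there is one $R$ such that $|\ell_v|\le a_R$ almost everywhere for every $v$. Under $H(L)$ the function $\ell_v$ is measurable, by the argument preceding \eqref{eq:pairing}. Since $H(l)$ alone does not guarantee this, $\mathcal J(v)$ is understood as the upper integral
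\[
\mathcal J(v)=\inf\Big\{\int_Jb\,dt:\ b\in L^1(J),\ b\ge\ell_v\text{ a.e.}\Big\}.
\]
It equals the ordinary integral whenever $\ell_v$ is measurable. The second main result corresponds to \cite[Theorem 5.3]{RS}.

\begin{theorem}\label{thm:relaxation}
Assume $H(g)$ and $H(h)$.
\begin{enumerate}[\rm(1)]
\item Under $H(l)$ there is $v^*\in U_r$ with $\mathcal J(v^*)=m_r$.
\item Under $H(L)$, moreover, $m_o=m_r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) As $U_r$ is compact, it suffices to show that $\mathcal J$ is lower semicontinuous. So let $v^j\to v$ with $\mathcal J(v^j)<\gamma$ for all $j$; the claim is that $\mathcal J(v)\le\gamma$. Choose integrable $b_j\ge\ell_{v^j}$ with $\int_Jb_j<\gamma$. By Mazur's lemma there are finite convex combinations $\bar v^N=\sum_{j\ge N}c_{Nj}v^j$ with $\|\bar v^N-v\|_{\mathcal H}\le2^{-N}$. Put $\bar b_N=\sum_{j\ge N}c_{Nj}b_j$. For almost every $t>0$, one has $\bar v^N_t\to v_t$ and $b_j(t)\ge\ell_{v^j}(t)$ for all $j$. Fix such a $t$.

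Let $f\in C(\Lambda)$ satisfy $f<\mathcal L(t,x_v(t),\cdot)$ on $\Lambda$. The set $\{(x,\eta):f(\eta)<\mathcal L(t,x,\eta)\}$ is open and contains the compact set $\{x_v(t)\}\times\Lambda$. By Theorem \ref{thm:continuity} it contains $\{x_{v^j}(t)\}\times\Lambda$ for all large $j$. For these $j$ one has $b_j(t)\ge v^j_t(f)$, and therefore
\[
\liminf_{N\to\infty}\bar b_N(t)\ge\lim_{N\to\infty}\bar v^N_t(f)=v_t(f).
\]
The lower semicontinuous function $\mathcal L(t,x_v(t),\cdot)$ is the limit of an increasing sequence of such $f$. Hence $\liminf_N\bar b_N(t)\ge\ell_v(t)$. Since $\bar b_N\ge-a_R$, Fatou's lemma gives $\mathcal J(v)\le\int_J\liminf_N\bar b_N\,dt\le\gamma$.

(2) Under $H(L)$ the cost is an ordinary integral, and the proof of (1) applies to both $\mathcal L$ and $-\mathcal L$. So $\mathcal J$ is continuous on $U_r$. By Lemma \ref{lem:dense}, its infima over $U_o$ and $U_r$ agree.
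\end{proof}

\section{Illustration}

The proof is now complete, and this section serves only to justify Remarks \ref{rem:p} and \ref{rem:weight}. In both examples $E$ is finite dimensional, $A=0$, $x_0=0$ and $\Lambda=\{-1,1\}$. The semigroup is then compact, and the impulses satisfy the smallness condition of \cite{RS}.

\begin{example}[The exponent]\label{ex:p}
Let $\nu>0$, so that $1/\lambda<1/\mu$. Take $E=\mathbb R$, $T=1$, $\phi_k=0$ and
\[
\alpha(s)=\frac{(1-s)^{-\mu}}{\log\big(e/(1-s)\big)}\qquad(0\le s<1).
\]
Then $\alpha\in L^p(J)$ for every $p\le1/\mu$, while $\int_0^1(1-s)^{\mu-1}\alpha(s)\,ds=\infty$.

For $g=\alpha(t)$ the only candidate for a trajectory is $I^\mu\alpha$, which tends to $\infty$ as $t\uparrow1$ by Fatou's lemma. So there is no trajectory in $PC_{1-\lambda}$, and no optimal pair. For $g=\eta\,\alpha(t)$ the control $\frac12(\delta_{-1}+\delta_1)$ has the trajectory $0$. No original control has a trajectory, since the Lebesgue integral in Definition \ref{def:mild} does not exist at $t=1$. Thus both main results fail for every $p\in(1/\lambda,1/\mu]$.
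\end{example}

\begin{remark}
If the equation $x=\mathcal G_vx$ is required only almost everywhere, the first failure persists, but the approximation statement holds for every $\alpha\in L^1(J)$, with a measurable $u$. Indeed, let $x\in PC_{1-\lambda}$ solve the equation for $v$. Put $B_m=\{m-1\le\alpha<m\}$ and $F_m=1_{B_m}g_x$ for $m\ge1$. Each $F_m$ is essentially bounded, so Lemmas \ref{lem:curve}, \ref{lem:norm} and \ref{lem:dense} give $u_m\in U_o$ for which the continuous function $\rho_m(t)=\langle F_m^t,u_m\rangle-\langle F_m^t,v\rangle$ has norm at most $2^{-m}\epsilon$ on $J$. Let $u=u_m$ on $B_m$. As $I^\mu\alpha$ is finite almost everywhere, $\mathcal G_ux=x+\sum_m\rho_m$ almost everywhere. For any $y\in PC_{1-\lambda}$ the integrand $g_y-g_x$ is essentially bounded, so $\mathcal G_uy$ also has a representative in $PC_{1-\lambda}$. The contraction argument of Theorem \ref{thm:existence} applies to these representatives and gives $\|x_u-x\|_{PC}\le CT^{1-\lambda}\epsilon$.
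\end{remark}

\begin{example}[The weight]\label{ex:weight}
Let $\mu=\lambda=\frac12$, $T=2$, $n=1$, $t_1=1$ and $E=\mathbb R^3$. Write $x=(y,z,\zeta)$ and put
\[
g=\big(\eta,\ t(1-t)^+|y|,\ 0\big),\qquad \phi_1(x)=(0,0,z/4),\qquad
\mathcal L=\zeta^4e^{-|t-1|\zeta^4}.
\]
Hypothesis \ref{hyp:data} holds, $\mathcal L$ is continuous, and $|\mathcal L|\le R^4$ when the Euclidean norm of $x$ is at most $R$. Here $S(t)=K(t)=(\pi t)^{-1/2}$. Along a trajectory, $\zeta=0$ on $(0,1]$ and $\zeta(t)=\kappa(t-1)^{-1/2}$ on $(1,2]$, where $\kappa=z(1)/(4\sqrt\pi)\in[0,1]$. Therefore
\[
\mathcal J=\int_0^1\frac{\kappa^4}{s^2}\,e^{-\kappa^4/s}\,ds=
\begin{cases}e^{-\kappa^4},&\kappa>0,\\ 0,&\kappa=0.\end{cases}
\]
For $u\in U_o$ the function $y=I^{1/2}u$ does not vanish identically on $(0,1)$, because $I^{1/2}y(t)=\int_0^tu\,ds$. Hence $\kappa>0$. For a constant relaxed control with mean $m\in[-1,1]$, the number $\kappa$ is a fixed positive multiple of $|m|$. It follows that $m_r=0<e^{-1}\le m_o$. For the cost $-\mathcal L$, the value $m_r=-1$ is not attained.
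\end{example}

\section{Concluding remarks}

The relaxation theorem for impulsive Hilfer systems has been derived from the continuity of $v\mapsto x_v$ on a compact set of controls. That continuity comes from the residual estimate \eqref{eq:residual} and the norm continuity of the pairing $\langle F,v\rangle$. The operators $K$ and $S$ enter only through their strong continuity and the bounds \eqref{eq:kernels}. The same proof therefore covers every impulsive Volterra equation of the form in Definition \ref{def:mild} whose kernels have these two properties.

\end{document}
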